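\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Gau}{\mathsf{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\|#1\|}
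\newcommand{\inner}[1]{\langle#1\rangle}

\title[The price of an unknown design]{Statistical Inverse Learning In Every Norm:\\ Exact Risk And The Price Of An Unknown Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An element $f$ of a Hilbert space, satisfying a source condition of order $r$, is observed through a linear operator at $n$ random points. Both the design distribution and the law of the noise are unknown. Blanchard and M\"ucke found the order of the minimax risk in a scale of Hilbert norms. We bound the risk with the exact leading constant, in that scale and in an arbitrary continuous seminorm. A single estimator attains, simultaneously for all designs, $1+o(1)$ times the risk of the best estimator that knows the design, plus a remainder. Over all seminorms, we determine the optimal exponent of this remainder. For eigenvalue decay $j^{-b}$ it equals $r/\max\{1,\,1+(2r-1)/b,\,2r-1+1/b\}$. The remainder is negligible in the setting of Blanchard and M\"ucke, and for every fixed norm when $r>1/2$ and $b>1$.
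\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting}
A known linear operator $A$ maps a Hilbert space $\HH$ to functions on a set $\X$. The goal is to recover $f\in\HH$ from i.i.d.\ pairs
\begin{equation}\label{eq:model}
Y_i=(Af)(X_i)+\eps_i,\qquad X_i\sim\nu,\qquad i=1,\dots,n .
\end{equation}
The noise is conditionally centered and satisfies a Bernstein condition with variance bound $\sigma^2$. Its law is otherwise arbitrary and may vary with $X_i$. The design distribution $\nu$ is unknown. Together with $A$ it defines a covariance operator $B_\nu$, and regularity is expressed by the source condition $f=B_\nu^rh$, $\norm h\le R$.

Suppose that the eigenvalues of $B_\nu$ are of order $j^{-b}$. The main result of Blanchard and M\"ucke \cite[Theorems 3.4 and 3.5, Corollary 3.6]{BM} is that the minimax risk for the loss $\norm{B_\nu^s(\wh f-f)}$, $0\le s\le\frac12$, has the order
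\begin{equation}\label{eq:BM}
R\Big(\frac{\sigma^2}{R^2n}\Big)^{\frac{r+s}{2r+1+1/b}}
\end{equation}
in every moment. Their upper bound is attained by spectral regularization, which does not use $\nu$, while their lower bound holds even if $\nu$ is given. Thus, for these norms and spectra, not knowing the design costs at most a constant factor.

We ask what it costs exactly, for any spectrum and any norm. The difficulty is that $\nu$ determines the parameter set as well as the sampling. A general norm can be sensitive to directions in which this set is poorly determined by the data.

\subsection{Overview of the results}
Let $\norm\cdot_*\le\norm\cdot$ be any seminorm on $\HH$. Let $\W_n(\nu)$ be the minimax risk in this seminorm, over the same source set, for the white noise observation $B_\nu^{1/2}f+\sigma n^{-1/2}W$. If $\nu$ is known, the minimax risk in \eqref{eq:model} turns out to be $(1+o(1))\W_n(\nu)$. Our main result is that one estimator, constructed without $\nu$, has risk at most
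\begin{equation}\label{eq:informal}
(1+o(1))\,\W_n(\nu)+n^{-r\theta^*+o(1)}
\end{equation}
at every design with eigenvalues at most $\beta j^{-b}$, where
\begin{equation}\label{eq:theta}
\frac1{\theta^*}=
\begin{cases}
1,& 0<r\le\frac12,\\
1+(2r-1)/b,&\frac12\le r\le1,\\
2r-1+1/b,& r\ge1 .
\end{cases}
\end{equation}
With $b=1$ this holds for all designs, without an eigenvalue assumption. The $o(1)$ terms are uniform in the operator, the design and the seminorm. A lower bound shows that the exponent $r\theta^*$ is optimal in each of the three regimes.

For the design-dependent norms $\norm{B_\nu^s\,\cdot}$, the remainder is $n^{-(r+s)\theta^*+o(1)}$, which is smaller than \eqref{eq:BM} by a power of $n$. On the model of \cite{BM}, the unspecified factor between the upper and the lower bound is therefore replaced by $1+o(1)$, for all $s$ and all moments.

\subsection{Related work}
The rate \eqref{eq:BM} for $s=\frac12$ and Tikhonov regularization goes back to Caponnetto and De Vito \cite{CDV}. The results of \cite{BM} have been extended to less regular spectra \cite{BM2}, to general source conditions \cite{RS,LRRC}, and to targets outside the hypothesis space \cite{LRRC,FS,ZLL}. These works give orders of convergence in Hilbert norms defined by $B_\nu$, and reach other norms through embeddings. Pathak, Wainwright and Xiao \cite{PWX} characterize the minimax risk up to a universal factor for general quadratic losses, when the ellipsoid and the design law are given.

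Exact constants originate in Pinsker's theorem \cite{Pin}. They are known for regression over Sobolev classes \cite{Efr} and for inner product kernels on high-dimensional spheres \cite{LDZL}. Exact error curves of particular spectral methods are derived in \cite{LGSL}. For bounded losses, the comparison with white noise is the subject of Le Cam equivalence; see \cite{BL,BCLZ,Rei}, and \cite{GN} for non-Gaussian errors of known regular law.

The closest work in purpose is that of Meister \cite{Mei} on functional linear regression with Gaussian errors. Under smoothness and eigenvalue conditions, he proves equivalence with a white noise inverse problem, and shows that the sharp constant for squared Hilbert norm loss is attainable when the design law is unknown. Table~\ref{tab} summarizes the comparison. We know of no published counterpart of \eqref{eq:informal} for general norms, or of the exponent \eqref{eq:theta}.

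\begin{table}[ht]
{\small
\begin{tabular}{|l|c|c|c|c|}
\hline
&Loss&Design law&Noise&Precision\\ \hline
\cite{BM,LRRC,FS}&$\norm{B_\nu^s\,\cdot}$&unknown&Bernstein type&order\\ \hline
\cite{PWX}&quadratic&given&bounded variance&universal factor\\ \hline
\cite{Rei}&bounded&uniform on a cube&Gaussian&exact\\ \hline
\cite{Mei}&$\norm\cdot^2$&unknown&Gaussian&exact\\ \hline
This paper&$\norm{B_\nu^s\,\cdot}$, or any&unknown&Bernstein&exact, with\\
&continuous seminorm&&&remainder\\ \hline
\end{tabular}}
\caption{Minimax results for random design.}\label{tab}
\end{table}

Several known ideas enter the proofs. To handle the unknown noise law, we randomize the responses so that they become Gaussian. The use of signed kernels for such reductions is developed by Lou, Bresler and Pananjady \cite{LBP} for known location families; we combine it with moment matching and Lindeberg's replacement method. Moments are controlled by the median selection of Nemirovski and Yudin, see \cite{HS}. The lower bound for the remainder uses a random coding argument of the soft covering type \cite{HV}, and a change of measure in the manner of the constrained risk inequality \cite{BL2}.

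Section~\ref{se:not} introduces the model and the white noise benchmark. The results are stated in Section~\ref{se:main} and discussed in Section~\ref{se:disc}. Sections~\ref{se:up} and~\ref{se:low} prove the upper and the lower bounds. Technical proofs are collected in three appendices.

\section{Notation and Preliminaries}\label{se:not}

\subsection{Operators}
The space $\HH$ is real and separable, and $\X$ is standard Borel. As in \cite{BM}, we have $(Af)(x)=\inner{f,F_x}$ for a measurable map $F:\X\to\HH$ with $\norm{F_x}\le\kappa$. Replacing $(F,f,R)$ by $(F/\kappa,\kappa f,\kappa^{2r+1}R)$, we assume $\kappa=1$. For a measure $\nu$ and a sample $\x=(x_1,\dots,x_N)$, set
\[
B_\nu=\int F_x\otimes F_x\,\nu(dx),\qquad B_\x=\frac1N\sum_{i=1}^NF_{x_i}\otimes F_{x_i}.
\]
We often write $B$ for $B_\nu$, and $\mu_1\ge\mu_2\ge\dots$ for its eigenvalues.

\subsection{Statistical model and prior classes}
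Fix $r,R>0$ and $M\ge\sigma>0$. Let $\Ball$ be the closed centered ball of radius $R$ in $\HH$, and put $\Omega_\nu=B_\nu^r\Ball$. The model $\M_\nu$ consists of the laws $\rho$ of $(X,Y)$ with $X\sim\nu$ such that, for some $f_\rho\in\Omega_\nu$ and all integers $m\ge2$, almost surely
\begin{equation}\label{eq:bern}
\E[Y|X]=(Af_\rho)(X),\qquad \E\big[|Y-(Af_\rho)(X)|^m\,\big|\,X\big]\le\tfrac12m!\,\sigma^2M^{m-2}.
\end{equation}
The condition $M\ge\sigma$ ensures that Gaussian noise of variance $\sigma^2$ is allowed. That noise also underlies the lower bound in \cite{BM}.

For $b>1$ and a fixed $\beta>0$, let $\PPP_b$ be the class of distributions with $\mu_j\le\beta j^{-b}$ for all $j$. Let $\PPP_1$ be the class of \emph{all} distributions on $\X$. Comparing the sum with an integral, or using $\tr B\le1$ when $b=1$, gives
\begin{equation}\label{eq:effdim}
\tr\big((B+\lam)^{-1}B\big)\le C_{b,\beta}\,\lam^{-1/b}\qquad(\nu\in\PPP_b,\ \lam>0).
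\end{equation}

Estimators take values in $\HH$ and may be randomized. Distances between laws are total variation distances. Constants $c,C$, and the threshold implicit in ``large $n$'', may depend on the fixed numerical parameters. They do not depend on $\X$, $F$, $\rho$ or the seminorm, unless stated otherwise. The constant in $O(\delta)$ depends only on $r$ and on the moment order $p$.

\subsection{The white noise benchmark}
Let $W$ be standard Gaussian white noise, and fix $p>0$. Consider a bounded operator $\Gamma\ge0$, a bounded symmetric convex set $\Theta\subset\HH$ and a continuous seminorm $\norm\cdot_*$. Define
\[
\W(\Gamma,\Theta,\tau,\norm\cdot_*)=\inf_{\wh f}\sup_{f\in\Theta}\E\big[\norm{\wh f-f}_*^p\big]^{1/p},
\]
where $\wh f$ is based on the observation $\Gamma^{1/2}f+\tau W$. We use four elementary facts.

\begin{itemize}
\item[(W1)] The laws of $u+\tau W$ and $u'+\tau W$ are at distance at most $\norm{u-u'}/(2\tau)$.
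\item[(W2)] Let $T_1,T_2$ be bounded linear maps with $\norm{T_2u}/\tau_2\le\norm{T_1u}/\tau_1$ for all $u$. Then $T_2f+\tau_2W$ can be generated from $T_1f+\tau_1W$ without knowing $f$. Indeed, $T_2/\tau_2=LT_1/\tau_1$ for a contraction $L$. Apply $L$ to the normalized observation and add independent noise of covariance $I-LL^*$.
\item[(W3)] The risk $\W$ is nondecreasing in $\Theta$ and $\tau$, and nonincreasing in $\Gamma$. Multiplying both $\Theta$ and $\tau$ by $a$ multiplies it by $a$. Hence, for $a\ge1$, each of the changes $\Theta\to a\Theta$, $\tau\to a\tau$, $\Gamma\to\Gamma/a^2$ increases $\W$ by a factor of at most $a$.
\item[(W4)] If $f\in\Theta$ and $\norm{\Gamma^{1/2}f}\le\tau/2$, then $\W\ge4^{-1/p}\norm f_*$. Indeed, the laws under $f$ and $-f$ are at distance at most $\frac12$. Under one of them, the error is at least $\norm f_*$ with probability at least $\frac14$.
\end{itemize}

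\section{Main results: upper and lower bounds on the risk}\label{se:main}

\begin{defi}[Risks]
For a design $\nu$ and a continuous seminorm $\norm\cdot_*$, put
\[
\Risk_n(\wh f,\nu)=\sup_{\rho\in\M_\nu}\E_{\rho^{\otimes n}}\big[\norm{\wh f-f_\rho}_*^p\big]^{1/p},\qquad
\W_n(\nu)=\W\big(B_\nu,\Omega_\nu,\sigma/\sqrt n,\norm\cdot_*\big).
\]
\end{defi}

\begin{defi}[Losses]
When $\nu$ is unknown we consider two types of loss.
\begin{itemize}
\item[(L1)] $\norm u_*=\norm{B_\nu^su}$, with $s\in[0,\frac12]$ given.
\item[(L2)] $\norm\cdot_*$ is any given seminorm with $\norm\cdot_*\le\norm\cdot$. It may depend on $n$. In this case we set $s=0$.
\end{itemize}
\end{defi}

Type (L1) is the scale of \cite{BM}. Type (L2) contains every continuous seminorm, after normalization. Examples are $\sup_x|(Au)(x)|$, the $L^q$ norm of $Au$ under a given test distribution, and the modulus of a continuous linear functional.

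\begin{theo}\label{th:up}
Let $r,p>0$, $b\ge1$, $\delta>0$ and $\theta<\theta^*$, with $\theta^*$ as in \eqref{eq:theta}. There is $n_0$, depending only on $r,R,\sigma,M,p,b,\beta,s,\delta,\theta$, with the following property. For every $n\ge n_0$ and every loss of type {\rm(L1)} or {\rm(L2)}, there is an estimator $\wh f$ such that
\[
\Risk_n(\wh f,\nu)\le(1+\delta)\,\W_n(\nu)+n^{-\theta(r+s)}\qquad\text{for all }\nu\in\PPP_b .
\]
\end{theo}

The first term cannot be reduced, even if the design is known.

\begin{theo}\label{th:known}
Let $r,p,\delta>0$. There is $n_0$, depending only on $r,R,\sigma,M,p,\delta$, such that for $n\ge n_0$, every distribution $\nu$ and every continuous seminorm,
\[
(1-\delta)\,\W_n(\nu)\le\inf_{\wh f}\Risk_n(\wh f,\nu)\le(1+\delta)\,\W_n(\nu).
\]
\end{theo}

The second term in Theorem~\ref{th:up} is thus the price of not knowing $\nu$. Its exponent is optimal.

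\begin{theo}\label{th:price}
Let $r>0$, $p\ge1$ and $b\ge1$. Let $\X$ be the unit ball of $\HH=\ell^2$, with $F_x=x$. There are $\delta_0,c>0$ and, for each large $n$, a loss of type {\rm(L2)} such that
\[
\inf_{\wh f}\ \sup_{\nu\in\PPP_b}\Big\{\Risk_n(\wh f,\nu)-(1+\delta_0)\,\W_n(\nu)\Big\}\ \ge\ c\,n^{-\theta^*r}.
\]
If $r\ge1$, or if $r>\frac12$ and $b<2$, this holds for every $\delta_0>0$, with $c$ depending on $\delta_0$.
\end{theo}

\begin{cor}\label{cor}
Fix a class $\PPP'\subset\PPP_b$, and assume one of the following.
\begin{itemize}
\item[(i)] The loss is of type {\rm(L1)}, and some $\nu\in\PPP'$ has all $\mu_j>0$ and $\inf_j\mu_{j+1}/\mu_j>0$.
\item[(ii)] $r>\frac12$, $b>1$, and the loss is a fixed continuous seminorm which does not vanish identically on $\Omega_\nu$ for some $\nu\in\PPP'$.
\end{itemize}
Then, for every $p>0$,
\[
\lim_{n\to\infty}\ \frac{\inf_{\wh f}\sup_{\nu\in\PPP'}\Risk_n(\wh f,\nu)}{\sup_{\nu\in\PPP'}\W_n(\nu)}=1 .
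\]
\end{cor}

Case (i) covers the class $\{\nu:\alpha j^{-b}\le\mu_j\le\beta j^{-b}\}$ of \cite[Corollary 3.6]{BM}, on which both risks have the order \eqref{eq:BM}.

\section{Discussion}\label{se:disc}

{\em The three regimes.} The proof shows that the ellipsoid $(B_\nu+\lam)^r\Ball$ can be learned from the design points, up to a dilation by $1+o(1)$, as long as $\lam$ is polynomially larger than $n^{-\theta^*}$. For $r\le\frac12$ the obstruction below this level is a set of mass about $1/n$ which the sample may miss. For $r>\frac12$ it is a small rotation of one eigenvector towards many directions of low variance. In our construction the corresponding eigenvalue has order $\lam^{1-1/b}$ if $r<1$, and order one if $r\ge1$.

{\em The estimator.} It depends on the loss and on the numerical parameters. It calls a nearly minimax white noise procedure, and we make no claim of computational efficiency. It is not a spectral method, so the statement of \cite{BM} that spectral methods attain \eqref{eq:BM} keeps its own interest. For general norms, nonlinearity cannot be avoided: already on Sobolev ellipsoids with $L^q$ loss, $2<q<\infty$, linear estimators miss the optimal rate \cite{Nem}.

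{\em What is left open.} Theorems~\ref{th:up} and~\ref{th:price} identify the exponent of the price, but not possible subpolynomial factors. The optimality is in the worst case over operators and over losses of type (L2). For a particular loss the price can be smaller.

\section{Proof of Upper Bound}\label{se:up}

We may assume $\delta\le\frac14$. It suffices to obtain factors $1+O(\delta)$ in place of $1+\delta$.

\subsection{Concentration and perturbation inequalities}
An event has \emph{overwhelming probability} if its complement has probability at most $C_an^{-a}$ for every $a>0$. In this subsection $\x$ is an i.i.d.\ sample from $\nu\in\PPP_b$, whose size lies between a fixed fraction of $n$ and $n$. We write
\[
\lam=n^{-\theta},\qquad U=B+\lam,\qquad V=B_\x+\lam,\qquad\Delta=V-U .
\]
The next two results are proved in Appendices~\ref{app:conc} and~\ref{app:pert}.

\begin{prop}\label{pr:conc}
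Let $0<\theta<1$, $t\ge1$ and $\epsilon>0$. With overwhelming probability,
\[
\norm{U^{-1/2}\Delta U^{-1/2}}^2\le n^{\epsilon-1}\lam^{-1},\qquad
\norm{U^{-t}\Delta}^2\le n^{\epsilon-1}\lam^{1-2t-1/b}.
\]
\end{prop}

\begin{prop}\label{pr:pert}
Let $0<\theta<\theta^*$. With overwhelming probability,
\begin{equation}\label{eq:close}
\norm{U^{-t}V^t}\le1+\delta\quad\text{and}\quad\norm{V^{-t}U^t}\le1+\delta\qquad\text{for all }0\le t\le\max(r,\tfrac12).
\end{equation}
\end{prop}

\subsection{Reduction to Gaussian noise}
We need to make the noise Gaussian without using $\nu$. The basic step assumes that a Gaussian copy of the responses is already available, with a possibly much larger variance. Its proof is in Appendix~\ref{app:aux}.

\begin{lem}\label{le:gauss}
Let $k\ge4$ be even and $v\ge1$. Suppose we observe $Y=g+\eps$ and $Y'=g+\eps'$ in $\R^N$. The $\eps_i$ are independent and centered, with $\E|\eps_i|^m\le\frac12m!(M/\sigma)^{m-2}$ for $m\ge2$, and $\eps'\sim\Gau(0,vI)$ is independent of $\eps$. Let $G$ be a matrix with $\norm G\le1$, whose $N$ columns have norm at most $\eta\le v^{-3}$. Then from $(Y,Y',G)$ one can generate a vector whose law is within distance $C_{k,\delta,M/\sigma}N^3(v^3\eta)^k$ of $\Gau(Gg,(1+3\delta)I)$. The procedure depends only on $k,v,\delta$.
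\end{lem}

We remove the need for the copy by starting from pure noise and iterating.

\begin{prop}\label{pr:gauss}
For large $n$ there is a randomized map with the following property, for all $\nu$ and all $\rho\in\M_\nu$. It turns $n$ observations from $\rho$ into $n'\ge(1-\delta)n$ pairs whose law is within distance $Cn^{-c}$ of an i.i.d.\ sample from
\[
X\sim\nu,\qquad Y|X\sim\Gau\big((Af_\rho)(X),(1+3\delta)\sigma^2\big).
\]
The map does not depend on $\nu$ or $\rho$, and $c>0$ depends only on $r$.
\end{prop}

\begin{proof}
Write $f=f_\rho$, and put
\[
r'=\min(r,\tfrac12),\qquad\ell=n^{-1/(1+r')},\qquad\eta=(n\ell)^{-1/2},\qquad v=\eta^{-1/6}.
\]
Then $\eta$ is a negative power of $n$, and $\sqrt n\,\ell^{r'+1/2}=\eta$. Choose an integer $J=J(r)$ with $v^J\ge n^2$. Split the sample into $J$ batches of size $\lfloor\delta n/J\rfloor$ and a last batch of size $n'$. For batch $j$, let $N_j$ be its size, let $S_ju=(\inner{u,F_{x_i}})_i\in\R^{N_j}$, and let $B_j=S_j^*S_j/N_j$. Here $\R^{N_j}$ has the Euclidean norm. Set $S_{J+2}=S_{J+1}$ and
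\[
G_j=N_j^{-1}S_{j+1}(B_j+\ell)^{-1}S_j^*,\qquad 1\le j\le J+1 .
\]

{\bf Step 1: the matrices $G_j$.}
By Proposition~\ref{pr:conc}, with overwhelming probability $\frac12(B+\ell)\le B_j+\ell\le2(B+\ell)$ for all $j$. Condition on a design with this property. Then
\[
\norm{S_{j+1}(B_j+\ell)^{-1/2}}\le2\sqrt n,\qquad\norm{(B_j+\ell)^{-1/2}S_j^*}\le\sqrt{N_j}.
\]
Hence $\norm{G_j}\le K$ for a constant $K=K(J,\delta)$, and the columns of $G_j$ have norm at most $2\sqrt n\,\ell^{-1/2}/N_j\le C\eta$. Directly from its definition, $\norm{G_{J+1}}\le1$. Moreover $\norm{(B+\ell)^{-1/2}f}\le R\ell^{r'-1/2}$, so that
\begin{equation}\label{eq:bias}
\norm{S_{j+1}f-G_jS_jf}=\ell\,\norm{S_{j+1}(B_j+\ell)^{-1}f}\le3R\sqrt n\,\ell^{r'+1/2}=3R\eta .
\end{equation}

{\bf Step 2: iteration.}
Define $\sigma_{J+1}=\sigma$ and $(1+3\delta)K^2\sigma_j^2=v\sigma_{j+1}^2$ for $j\le J$. For large $n$, all $\sigma_j\ge\sigma$, and $\sigma_1\ge n/C$. We construct vectors $Y'_j$ within distance $C\eta$ of $\Gau(S_jf,v\sigma_j^2I)$, using only the responses of the batches before $j$. In particular, $Y'_j$ is independent of the response vector of batch $j$.

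Draw $Y_1'\sim\Gau(0,v\sigma_1^2I)$. By (W1) the error is at most $\sqrt nR/\sigma_1\le C\eta$. Given $Y'_j$ with $j\le J$, divide it and the responses of batch $j$ by $\sigma_j$, and apply Lemma~\ref{le:gauss} with the matrix $G_j/K$. Let $Y'_{j+1}$ be $K\sigma_j$ times the output. Its distance from $\Gau(G_jS_jf,v\sigma_{j+1}^2I)$ is at most the previous error plus $Cn^3\eta^{k/2}$. The latter is at most $C\eta$ for a large fixed $k$. By \eqref{eq:bias} and (W1), changing the mean to $S_{j+1}f$ costs another $C\eta$.

For the last batch, do the same with $G_{J+1}$ and with $1$ in place of $K$. The output is within distance $C\eta$ of $\Gau(S_{J+1}f,(1+3\delta)\sigma^2I)$. Return it together with the design points of that batch, and integrate over the design.
\end{proof}

\subsection{Transfer of white noise estimators}
Since $1/\theta^*\le\max(1,2r)<2r+1$, we can fix from now on
\begin{equation}\label{eq:range}
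\frac1{2r+1}<\theta<\theta^*,\qquad\lam=n^{-\theta}.
\end{equation}
Then $\sqrt n\,\lam^{r+1/2}$ is a negative power of $n$.

\begin{lem}\label{le:change}
Let $\Gamma_1,\Gamma_2\ge0$ be known, with $\Gamma_2\le(1+\delta)^2(\Gamma_1+\lam)$. From $\Gamma_1^{1/2}f+\tau W$ one can generate an observation whose distance from $\Gamma_2^{1/2}f+(1+\delta)^2\tau W$ is at most
\[
\tau^{-1}(2\lam/\delta)^{r+1/2}\,\norm{(\Gamma_1+\lam)^{-r}f}.
\]
\end{lem}

\begin{proof}
Let $P$ be the spectral projection of $\Gamma_1$ for $[\lam/\delta,\infty)$. Then $\norm{\Gamma_2^{1/2}Pu}\le(1+\delta)^{3/2}\norm{\Gamma_1^{1/2}u}$ for all $u$. By (W2) we can generate $\Gamma_2^{1/2}Pf+(1+\delta)^2\tau W$. Now apply (W1) and
\[
\norm{\Gamma_2^{1/2}(I-P)f}\le2\norm{(\Gamma_1+\lam)^{1/2}(I-P)f}\le2(2\lam/\delta)^{r+1/2}\norm{(\Gamma_1+\lam)^{-r}f}.\qedhere
\]
\end{proof}

\begin{prop}\label{pr:transfer}
The following holds for large $n$. Let an operator $0\le\Gamma\le2I$, a symmetric convex set $\Theta\subset2^{r+1}\Ball$ and a continuous seminorm $\norm\cdot_*$ be given. Put
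\[
w=\W(\Gamma,\Theta,\sigma/\sqrt n,\norm\cdot_*),\qquad d=\sup_{f\in\Theta}\norm f_* .
\]
There is an estimator with $\norm{\wh f}_*\le2d$ such that
\[
\E\big[\norm{\wh f-f_\rho}_*^p\big]^{1/p}\le(1+O(\delta))\,w
\]
whenever $\nu\in\PPP_b$, $\rho\in\M_\nu$, $\Gamma\le B_\nu+\lam$ and $f_\rho\in\Theta$.
\end{prop}

\begin{proof}
Applying (W4) to the elements of $cn^{-1/2}\Theta$ gives
\begin{equation}\label{eq:diam}
d\le C\sqrt n\,w .
\end{equation}
If $w=0$, the zero estimator works. Assume $w>0$ and write $f=f_\rho$.

Take a subsample of size $N$, at least a fixed fraction of $n$, and apply Proposition~\ref{pr:gauss}. By (W2), a Gaussian sample as described there, with design $\x$, yields $B_\x^{1/2}f+\tau W$ with $\tau=(1+O(\delta))\sigma/\sqrt N$. On the event \eqref{eq:close} we have $\Gamma\le(1+\delta)^2(B_\x+\lam)$ and $\norm{(B_\x+\lam)^{-r}f}\le2R$. Apply Lemma~\ref{le:change}, with an arbitrary output if its hypothesis fails. Altogether we generate $\Gamma^{1/2}f+(1+\delta)^2\tau W$ up to distance $\eta\le Cn^{-c}$, where $c>0$ depends only on $r$ and $\theta$.

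Apply a nearly minimax white noise estimator to this observation. Replace its value by $0$ if its seminorm exceeds $2d$, which cannot increase the error. By (W3), the resulting estimator $\wh f^{(N)}$ satisfies
\begin{equation}\label{eq:trunc}
\E\min\big(\norm{\wh f^{(N)}-f}_*,t\big)^p\le\big((1+O(\delta))\sqrt{n/N}\,w\big)^p+\eta t^p\qquad(t>0).
\end{equation}

It remains to remove the truncation. Fix $k\ge3$ with $ck>p$, and compute $\wh f^{(N)}$ on $2k-1$ disjoint subsamples of size $\lfloor n/(2k-1)\rfloor$. Each error is at most $3d$. By \eqref{eq:trunc}, it exceeds $t$ with probability at most $(Cw/t)^p+\eta$. Lemma~\ref{le:median}(i) and \eqref{eq:diam} give a selection $\wt f$ with $\E\norm{\wt f-f}_*^{2p}\le Cw^{2p}$. Combine $\wt f$ with $\wh f^{(n)}$ as in Lemma~\ref{le:median}(ii), with $t=Kw$. This yields
\[
\E\norm{\wh f-f}_*^p\le\big(1+O(\delta)+(3K)^p\eta+CK^{-p}\big)w^p .
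\]
Choose first $K$ and then $n$ large.
\end{proof}

\subsection{Proof of Theorem \ref{th:up}}
Increasing $\theta$ if necessary, we may assume \eqref{eq:range}, and it suffices to obtain the remainder $C\lam^{r+s}$.

{\bf Step 1: the estimator.}
Compute $B_\x$ from the first $\lceil\delta n\rceil$ design points. Round it to an element $B'$ of a fixed countable dense set of compact positive contractions, and put $V=B'+\lam$, $U=B+\lam$. The rounding only serves to make the choice below measurable. For fixed $n$, the powers in \eqref{eq:close} are uniformly continuous on $\{\lam I\le V\le2I\}$. So with fine enough rounding, Proposition~\ref{pr:pert}, applied with $\delta/2$, shows that \eqref{eq:close} holds with overwhelming probability.

To the remaining observations apply the estimator of Proposition~\ref{pr:transfer}, with
\[
\Gamma=(1+\delta)^{-2}V,\qquad\Theta=(1+\delta)V^r\Ball .
\]
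Use the norm $\norm{V^s\,\cdot}$ in case (L1), and the given seminorm in case (L2).

{\bf Step 2: comparison with $U$.}
Let $\norm\cdot_\lam$ denote $\norm{U^s\,\cdot}$ in case (L1), and $\norm\cdot_*$ in case (L2). On the event \eqref{eq:close},
\[
(1+\delta)^{-4}B\le\Gamma\le B+\lam,\qquad\Omega_\nu\subset U^r\Ball\subset\Theta\subset(1+\delta)^2U^r\Ball .
\]
Also $\norm\cdot_*\le\norm\cdot_\lam$, and $\norm\cdot_\lam$ agrees with the seminorm of Step 1 up to a factor $1+\delta$. The hypotheses of Proposition~\ref{pr:transfer} hold, since a smaller sample size only increases the value of $\lam$ there. By that proposition and (W3), the conditional risk is at most
\begin{equation}\label{eq:step2}
(1+O(\delta))\,\W\big(B,U^r\Ball,\sigma/\sqrt n,\norm\cdot_\lam\big).
\end{equation}
Off this event the error is at most $C\lam^{-s}\le C\sqrt n$, by the deterministic bound in Proposition~\ref{pr:transfer}. Its contribution is smaller than any power of $n$.

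{\bf Step 3: comparison with $B$.}
Let $P$ be the spectral projection of $B$ for $[\lam/\delta,\infty)$. For $f\in U^r\Ball$ we have
\[
Pf\in(1+\delta)^r\Omega_\nu,\qquad\norm{(I-P)f}_\lam\le R(2\lam/\delta)^{r+s}.
\]
By (W2), the white noise observation of $f$ yields that of $Pf$. So $Pf$ can be estimated in $\norm\cdot_*$ with risk arbitrarily close to, or below, $(1+\delta)^r\W_n(\nu)$. In case (L1), apply $P$ to the estimate and use $\norm{Pu}_\lam\le(1+\delta)^s\norm u_*$.

For a random variable $\xi\ge0$, a constant $a\ge0$ and any $p>0$, we have $\E[(\xi+a)^p]^{1/p}\le(1+\delta)\E[\xi^p]^{1/p}+C_{p,\delta}\,a$. Hence \eqref{eq:step2} is at most $(1+O(\delta))\W_n(\nu)+C\lam^{r+s}$. \qed

\section{Proof of Lower Bounds}\label{se:low}

All lower bounds use Gaussian noise of variance $\sigma^2$. We write $P_{\nu,f}$ for the law of the corresponding sample, together with the randomization used by the estimator.

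\subsection{Proof of Theorem \ref{th:known}}
Take $b=1$ and $\lam$ as in \eqref{eq:range}. The upper bound is Proposition~\ref{pr:transfer} with $\Gamma=B$ and $\Theta=\Omega_\nu$.

For the lower bound, assume $w=\W_n(\nu)>0$, and consider an estimator with risk $a=\Risk_n(\wh f,\nu)$. Suppose we observe $B^{1/2}f+\tau W$, where $f\in\Omega_\nu$ and $\tau=(1+\delta)^{-2}\sigma/\sqrt n$. Draw $\x\sim\nu^{\otimes n}$. By Proposition~\ref{pr:conc} and Lemma~\ref{le:change}, we can generate $(\x,B_\x^{1/2}f+\sigma n^{-1/2}W)$ up to distance $\eta\le Cn^{-c}$. By (W2), this gives a sample within distance $\eta$ of $P_{\nu,f}$. Applying $\wh f$ to it defines a white noise estimator $\wh f_0$ with
\[
\E\min(\norm{\wh f_0-f}_*,t)^p\le a^p+\eta t^p\qquad(t>0).
\]

By (W2), the same observation also yields five independent observations at level $\sqrt5\,\tau$. By (W3) and Lemma~\ref{le:median}(i), they give $\wt f$ with $\E\norm{\wt f-f}_*^{2p}\le Cw^{2p}$. Now (W3) and Lemma~\ref{le:median}(ii), with $t=Kw$, imply
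\[
(1+\delta)^{-2p}w^p\le\W(B,\Omega_\nu,\tau,\norm\cdot_*)^p\le a^p+\big((3K)^p\eta+CK^{-p}\big)w^p .
\]
Choosing $K$ and then $n$ large gives $a\ge(1-O(\delta))w$. \qed

\subsection{Proof of Theorem \ref{th:price}}
Fix orthonormal vectors $e_0,e_1,e_1',e_2',\dots$ in $\ell^2$. Let $L=6\,\E[|\xi|^p]^{1/p}\ge1$, where $\xi$ is standard normal. Define $\mu_0$ and $a$ by
\[
nR^2\mu_0^{2r+1}=L^2\sigma^2,\qquad a=R\mu_0^r .
\]
Let $\pi$ be a finitely supported measure on $\X\cap e_0^\perp$, of mass at most $\frac12$. We complete it to a distribution $\nu_\pi$ by placing mass $\mu_0$ at $e_0$ and the remaining mass at $0$. We write $\Omega_\pi=B_\pi^r\Ball$.

The first lemma concerns a part of the source set on which the responses carry almost no information. The width of this part nevertheless decides how the coefficient of $e_0$ should be estimated.

\begin{lem}\label{le:hidden}
There is $\eta_0\in(0,\frac16)$, depending only on $p$, such that the following holds for large $n$. Let $\D,\D'$ be finite lists of such measures, let $|\cdot|\le\norm\cdot$ be a seminorm on $e_0^\perp$, and let $d>0$. Assume that
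\begin{itemize}
\item[(a)] $\sup_{f\in\Omega_\pi}|f|$ equals $d$ for $\pi\in\D$, and is at most $d/3$ for $\pi\in\D'$;
\item[(b)] $nR^2\norm{B_\pi}^{2r+1}\le\eta_0^2\sigma^2$ for $\pi\in\D$;
\item[(c)] the averages of $\nu_\pi^{\otimes n}$ over $\D$ and over $\D'$ are within distance $\eta_0$.
\end{itemize}
Then there is a loss of type {\rm(L2)} such that every estimator satisfies
\[
\Risk_n(\wh f,\nu_\pi)\ge(1+\eta_0/2)\,\W_n(\nu_\pi)+\eta_0d/2\qquad\text{for some }\pi\in\D\cup\D'.
\]
\end{lem}

\begin{proof}
Let $u^\perp$ be the projection of $u$ onto $e_0^\perp$, and put $\norm u_*^2=(d/a)^2\inner{u,e_0}^2+|u^\perp|^2$. By (a) and (b) we have $d\le a$, so this loss is of type (L2).

For $\pi\in\D$, the zero estimator shows that $\W_n(\nu_\pi)\le d$. For $\pi\in\D'$, estimate the coefficient of $e_0$ without bias and the rest by zero. This gives $\W_n(\nu_\pi)\le d/6+d/3=d/2$. It therefore suffices to derive a contradiction from
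\begin{equation}\label{eq:contra}
\Risk_n(\wh f,\nu_\pi)\le\W_n(\nu_\pi)+\eta_0d\qquad\text{for all }\pi\in\D\cup\D'.
\end{equation}

Let $T=\inner{\wh f,e_0}/a$, and let $E$ be the event $\{T^2>\frac1{16}\}$. Take $\pi\in\D$, $\nu=\nu_\pi$, and $f\in\Omega_\pi$ with $|f|=d$. By the triangle inequalities in $\R^2$ and for $|\cdot|$,
\[
\norm{\wh f-f}_*+\norm{\wh f+f}_*\ge2d\sqrt{1+T^2}\ge2d\big(1+\tfrac1{40}\mathbf 1_E\big).
\]
By (W1) and (b), both $P_{\nu,f}$ and $P_{\nu,-f}$ are within distance $\eta_0/2$ of $P_{\nu,0}$. So the minimum of these two measures gives each event at least its $P_{\nu,0}$-probability minus $\eta_0$. Integrate the last display against this minimum. Using \eqref{eq:contra} and $p\ge1$, we get
\[
1+\eta_0\ge1-\eta_0+\tfrac1{40}\big(P_{\nu,0}(E)-\eta_0\big),
\]
that is, $P_{\nu,0}(E)\le81\eta_0$.

When the target is zero, the responses are independent of the design. Hence (c) provides $\pi'\in\D'$ such that $\nu'=\nu_{\pi'}$ satisfies $P_{\nu',0}(E)\le82\eta_0$. Now consider $ae_0\in\Omega_{\nu'}$. For large $n$, the likelihood ratio of $P_{\nu',ae_0}$ to $P_{\nu',0}$ has second moment
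\[
\big(1+\mu_0(e^{a^2/\sigma^2}-1)\big)^n\le e^{2L^2}.
\]
By Cauchy--Schwarz, $P_{\nu',ae_0}(E)\le e^{L^2}\sqrt{82\eta_0}$, which is at most $\frac19$ for small $\eta_0$. Outside $E$ the error is at least $3d/4$. Thus $\Risk_n(\wh f,\nu')\ge2d/3$, contradicting \eqref{eq:contra}.
\end{proof}

For $\omega\in\{-1,1\}^m$, write $\bar\omega=m^{-1/2}\sum_{j\le m}\omega_je_j'$.

\begin{lem}\label{le:code}
Let $Q$ and $Q_\omega$, $\omega\in\{-1,1\}^m$, be probability measures with $\int(dQ_\omega/dQ)^2\,dQ\le e^{m/200}$. For large $m$ there are two nonempty finite lists $\V,\V'$ of sign vectors such that
\[
|\inner{\bar\omega,\bar\omega'}|\le\tfrac14\qquad(\omega\in\V,\ \omega'\in\V'),
\]
and such that the averages of $Q_\omega$ over $\V$ and over $\V'$ are within distance $e^{-m/400}$.
\end{lem}

\begin{proof}
Draw $N=\lceil e^{m/100}\rceil$ independent uniform sign vectors for each list. By Hoeffding's inequality, the first property fails with probability at most $2N^2e^{-m/32}\to0$. The squared $L^2(Q)$ distance between the two averaged densities has expectation at most $2e^{m/200}/N$. It is therefore at most $4e^{-m/200}$ with probability at least $\frac12$. The total variation distance is at most half the $L^2(Q)$ distance.
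\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:price}]
{\bf Step 1: the case $r\le\frac12$.}
Let $\D$ consist of the point mass $\eta_0/n$ at $e_1$, and $\D'$ of the zero measure. Lemma~\ref{le:hidden} applies for large $n$, with $|u|=|\inner{u,e_1}|$ and $d=R(\eta_0/n)^r$. Both designs belong to $\PPP_b$ for large $n$. Since $\theta^*=1$, this proves the claim.

{\bf Step 2: the designs for $r>\frac12$.}
Now $\theta^*<1$. Let $c_1\le\frac14$ be a small constant depending on $b,\beta$, and let $K$ be a large constant. In this step and the next two, $c$ and $C$ do not depend on $K$. Put
\[
y=(Kn)^{-\theta^*},\qquad m=\lfloor c_1y^{-1/b}\rfloor,\qquad
z=\begin{cases}2my,&r<1,\\2c_1,&r\ge1,\end{cases}
\]
and define $t,\gamma>0$ by $t^2=2my/z$ and $\gamma^2=m/(400nz)$. Then $m\to\infty$, $z\le2c_1$, $t\le1$, and $\gamma^2\le1/(ny)\to0$.

Let $\pi_\omega$ give mass $z(1\pm\gamma\omega_j)/(2m)$ to the point $(e_1\pm te'_j)/\sqrt2$, for $j\le m$. Write $B_\omega$ for its covariance operator. On the span of $e_1$ and $\bar\omega$, this operator has the matrix
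\[
\begin{pmatrix}z/2&q\\q&y\end{pmatrix},\qquad q=\frac{zt\gamma}{2\sqrt m},\qquad q^2=\frac{my}{800n}.
\]
It equals $yI$ on the orthogonal complement of $\bar\omega$ in the span of $e_1',\dots,e_m'$, and it vanishes in all other directions. Its top eigenvalue $\mu$ lies in $[z/2,z]$, and all others are at most $y$.

So $B_{\nu_{\pi_\omega}}$ has rank at most $m+2$. At most two of its eigenvalues exceed $y$, and these are at most $\max(z,\mu_0)$. For small $c_1$ and large $n$, it follows that $\nu_{\pi_\omega}\in\PPP_b$. The same is true if the mass at $e_0$ is moved to $0$.

The top eigenvector of $B_\omega$ is $e_\omega=\cos\phi\,e_1+\sin\phi\,\bar\omega$, where $0<\phi\le\pi/4$ and $\tan\phi=q/(\mu-y)$. As $y\le z/4$, this gives $q/(2z)\le\sin\phi\le4q/z$. Set $d_0=R\mu^r\sin\phi$. By \eqref{eq:theta}, for both choices of $z$,
\begin{equation}\label{eq:gap}
\frac{d_0^2}{y^{2r}}\ge\frac{c\,z^{2r-2}\,y^{1-1/b-2r}}{n}\ge\frac{c\,y^{-1/\theta^*}}n=cK .
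\end{equation}
Thus $Ry^r/d_0$ is as small as we wish for large $K$. For fixed $K$, the number $d_0$ is at least a constant multiple of $n^{-\theta^*r}$.

If $r<1$, then $z$ has the order $(Kn)^{-(b-1)/(b+2r-1)}$. Note that
\begin{equation}\label{eq:btwo}
\frac{(2r+1)(b-1)}{b+2r-1}\ge1\quad\Longleftrightarrow\quad b\ge2 .
\end{equation}

{\bf Step 3: the case $\frac12<r<1$ and $b\ge2$.}
Let $Q_\omega=\nu_{\pi_\omega}^{\otimes n}$, and let $Q$ be the same law with $\gamma$ replaced by $0$. The likelihood ratio has second moment $(1+z\gamma^2)^n\le e^{m/400}$. Take $\V,\V'$ from Lemma~\ref{le:code}, and let $\D,\D'$ be the corresponding lists of measures $\pi_\omega$. Condition (c) of Lemma~\ref{le:hidden} holds for large $n$. By \eqref{eq:btwo}, $nz^{2r+1}\le C/K$, so (b) holds for large $K$.

Put $|u|=\max_{\omega\in\V}|\inner{u,\bar\omega}|$ and $d=R\norm{B_\omega^r\bar\omega}$. The number $d$ does not depend on $\omega$, and $d\ge d_0$. For any sign vectors $\omega,\omega'$,
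\[
\sup_{f\in\Omega_{\pi_{\omega'}}}\inner{f,\bar\omega}^2=R^2\norm{B_{\omega'}^r\bar\omega}^2
=\inner{\bar\omega,\bar\omega'}^2d^2+\big(1-\inner{\bar\omega,\bar\omega'}^2\big)R^2y^{2r}.
\]
By \eqref{eq:gap} we may assume $Ry^r\le d/12$, and then (a) follows. Lemma~\ref{le:hidden} proves the claim.

{\bf Step 4: the case $r\ge1$, or $r>\frac12$ and $b<2$.}
Now $nz^{2r+1}\to\infty$. Let $\nu_\omega$ be $\pi_\omega$ completed by mass at $0$. Let $\norm u_*=\norm{\Pi u}$, where $\Pi$ projects onto the span of $e'_1,\dots,e'_m$. In the white noise model, estimate the coefficient of $e_\omega$ without bias and the rest by zero. With \eqref{eq:gap}, this gives
\begin{equation}\label{eq:oracle}
\W_n(\nu_\omega)\le C\frac{\sin\phi}{\sqrt{n\mu}}+Ry^r\le Cd_0\big((nz^{2r+1})^{-1/2}+K^{-1/2}\big).
\end{equation}

Let $f_\omega=R\mu^re_\omega\in\Omega_{\nu_\omega}$, so that $\Pi f_\omega=d_0\bar\omega$. Put $Q_\omega=P_{\nu_\omega,f_\omega}$. Let $Q$ be the law for the design with $\gamma$ replaced by $0$ and the target $R\mu^r\cos\phi\,e_1$. On the support of $\pi_\omega$, the two regression functions differ by at most $d_0/\sqrt m\le2R\gamma/m$. For one observation and large $n$, the second moment of the likelihood ratio is thus at most
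\[
1-z+z(1+\gamma^2)e^{C\gamma^2/m^2}\le1+2z\gamma^2 .
\]
Since $2nz\gamma^2=m/200$, Lemma~\ref{le:code} applies.

For $\omega\in\V$ and $\omega'\in\V'$ we have $\norm{f_\omega-f_{\omega'}}_*>d_0$. An estimate with error at most $d_0/2$ therefore identifies the list. The two averaged laws are at distance $o(1)$, so for some $\omega$ the error exceeds $d_0/2$ with probability at least $\frac13$. Hence $\Risk_n(\wh f,\nu_\omega)\ge d_0/6$. Given any $\delta_0$, \eqref{eq:oracle} shows that $(1+\delta_0)\W_n(\nu_\omega)\le d_0/12$ for large $K$ and $n$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorems~\ref{th:up} and~\ref{th:known}, it suffices to find $\nu\in\PPP'$ and $\theta<\theta^*$ with $n^{-\theta(r+s)}=o(\W_n(\nu))$. Take the design $\nu$ from the assumption. Constants may now depend on it and on the seminorm.

In case (i), there is an eigenvalue $\mu_j$ of order $n^{-1/(2r+1)}$. Apply (W4) to $c\mu_j^r$ times a corresponding unit eigenvector. This gives $\W_n(\nu)\ge cn^{-(r+s)/(2r+1)}$, and $\theta^*>1/(2r+1)$.

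In case (ii), normalize the seminorm to be of type (L2). Then (W4) gives $\W_n(\nu)\ge cn^{-1/2}$. By \eqref{eq:theta}, $r\theta^*>\frac12$ when $r>\frac12$ and $b>1$.
\end{proof}

\appendix

\section{Proof of Concentration Inequalities}\label{app:conc}

We use two known inequalities. The first is the matrix Khintchine inequality (see \cite[Corollary 7.3]{MJCFT}): for symmetric matrices $H_i$, independent uniform signs $\epsilon_i$ and even $k$,
\[
\E\tr\Big(\sum_i\epsilon_iH_i\Big)^k\le(k-1)^{k/2}\tr\Big(\sum_iH_i^2\Big)^{k/2}.
\]
By symmetrization, independent random self-adjoint operators $H_i$ of finite rank therefore satisfy
\begin{equation}\label{eq:khin}
\E\Big\|\sum_i(H_i-\E H_i)\Big\|^k\le C_k\,\E\tr\Big(\sum_iH_i^2\Big)^{k/2}.
\end{equation}
The second is Bernstein's inequality in Hilbert space \cite[Proposition A.1]{BM}. If $\norm\xi\le L/2$ and $\E\norm\xi^2\le v$, then with probability at least $1-\eta$, the mean of $N$ independent copies of $\xi$ is within $2\log(2/\eta)(L/N+\sqrt{v/N})$ of $\E\xi$.

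\begin{proof}[Proof of Proposition~\ref{pr:conc}]
Let $N$ be the sample size. Put $H_i=N^{-1}(U^{-1/2}F_{x_i})\otimes(U^{-1/2}F_{x_i})$ and $\xi=\norm{U^{-1/2}\Delta U^{-1/2}}$, a bounded variable. We have $\sum_iH_i^2\le(N\lam)^{-1}\sum_iH_i$. The sum $\sum_iH_i$ has rank at most $n$ and norm at most $1+\xi$. By \eqref{eq:khin},
\[
\E\xi^k\le Cn(n\lam)^{-k/2}(1+\E\xi^k).
\]
For large fixed $k$ and large $n$, the prefactor is at most $\frac12$, so $\E\xi^k\le Cn(n\lam)^{-k/2}$. As $k$ is arbitrarily large, Markov's inequality gives the first bound.

The operator $U^{-t}(F_X\otimes F_X)$ has Hilbert--Schmidt norm at most $\lam^{-t}$. By \eqref{eq:effdim}, the second moment of this norm is at most $\tr(U^{-2t}B)\le C\lam^{1-2t-1/b}$. Since $n\lam\ge1$, we have $\lam^{-t}/n\le(\lam^{1-2t}/n)^{1/2}$. Bernstein's inequality with $\log(2/\eta)=n^{\epsilon/4}$ gives the second bound.
\end{proof}

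\section{Perturbation Result}\label{app:pert}

\begin{proof}[Proof of Proposition~\ref{pr:pert}]
Cordes' inequality states that $\norm{S^aT^a}\le\norm{ST}^a$ for positive operators $S,T$ and $0\le a\le1$; see \cite[Theorem IX.2.1]{Bha} and \cite[Section 5.2]{BM}. It therefore suffices to treat $t=\max(r,\frac12)$. We work on the events of Proposition~\ref{pr:conc}, with $\epsilon$ small. Note that $\lam I\le U,V\le2I$.

{\bf Case $r\le\frac12$.} Since $\theta<1$, the first bound gives $(1-o(1))U\le V\le(1+o(1))U$. This proves \eqref{eq:close} for $t\le\frac12$, and it does so in the other two cases as well.

{\bf Case $\frac12<r<1$.} Apply the three lines theorem to $\zeta\mapsto U^{-\zeta}\Delta U^{\zeta-1}$ on the strip $\frac12\le\operatorname{Re}\zeta\le1$, after complexification. Imaginary powers of $U$ are unitary, so
\[
\norm{U^{-r}\Delta U^{r-1}}\le\norm{U^{-1/2}\Delta U^{-1/2}}^{2-2r}\norm{U^{-1}\Delta}^{2r-1}
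\le\big(n^{\epsilon-1}\lam^{-1-(2r-1)/b}\big)^{1/2}\le n^{-c}.
\]
The integral representation of fractional powers gives
\[
U^{-r}V^r-I=\frac{\sin\pi r}{\pi}\int_0^\infty z^r(U+z)^{-1}\big[U^{-r}\Delta U^{r-1}\big]\big[U^{1-r}V^{r-1}\big]V^{1-r}(V+z)^{-1}\,dz .
\]
The second bracket has norm at most $2$, because $1-r<\frac12$. Also $\norm{V^{1-r}(V+z)^{-1}}\le\min(z^{-r},2/z)$. Hence
\[
\norm{U^{-r}V^r-I}\le Cn^{-c}\int_0^\infty\frac{\min(1,2z^{r-1})}{\lam+z}\,dz\le Cn^{-c}\log n .
\]
This bounds both $U^{-r}V^r$ and its inverse.

{\bf Case $r\ge1$.} Now $\norm{U^{-r}\Delta}\le n^{-c}$, and so $\norm{U^{-1}V-I}\le Cn^{-c}$. Write $r=k+a$ with $k=\lfloor r\rfloor$. By Cordes' inequality, $U^{-a}V^a$ and its inverse have norm at most $1+o(1)$. Telescoping $V^k-U^k$ gives
\[
U^{-r}V^r=U^{-a}V^a+\sum_{j=0}^{k-1}U^j\,(U^{-r}\Delta)\,V^{r-1-j}.
\]
The sum has norm at most $Cn^{-c}$. So $U^{-r}V^r$ and its inverse also have norm at most $1+o(1)$.
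\end{proof}

\section{Auxiliary lemmata}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{le:gauss}]
Let $P_j(t,Q)$ be the coefficient of $a^j$ in $\exp(at-a^2Q/2)$. Expectations of power series in $a$ are taken coefficientwise.

{\bf Step 1: one coordinate.}
Drop the index $i$. The difference $D=Y-Y'=\eps-\eps'$ is observed. From $D$ and fresh randomness we construct real variables $T,Q$ such that
\begin{equation}\label{eq:match}
\begin{gathered}
\E P_j(\eps+T,Q)=0\quad(1\le j\le k),\qquad\E Q\le1+\delta,\\
\E\big(|\eps+T|+|Q|^{1/2}\big)^m\le C_mv^{3m/2}\quad(m\ge1).
\end{gathered}
\end{equation}
Expanding the logarithm to second order shows that
\begin{equation}\label{eq:series}
e^{-aD-va^2/2}(1+aD+va^2)=e^{-(D^2-v)a^2/2}\Big(1+\sum_{j\ge3}q_ja^j\Big),
\end{equation}
where $q_j$ is a homogeneous polynomial of degree $j$ in $(D,\sqrt v)$. Thus $|q_j|\le C_j\Lambda^j$, with $\Lambda=|D|+\sqrt v\ge1$.

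Let $H_l$ be the Hermite polynomials, defined by $e^{ax-a^2/2}=\sum_lH_l(x)a^l/l!$. Choose bounded functions $\psi_3,\dots,\psi_k$ with
\[
\int\psi_jH_l\,d\Gau(0,1)=j!\,\mathbf 1_{\{j=l\}}\qquad(0\le l\le k).
\]
Polynomials restricted to $[-1,1]$ will do, because the Gram matrix of $H_0,\dots,H_k$ on that interval is invertible.

Put $L=K\Lambda^3$ and $\varpi=\delta/L^2$, with $K\ge1$. For $j\ge3$ we have $3(j-2)\ge j$, and hence $|q_j|/(\varpi L^j)\le C_j/(\delta K)$. For large $K=K(k,\delta)$, the function
\[
1+\sum_{j=3}^k\frac{q_j}{\varpi L^j}\,\psi_j
\]
is therefore a probability density with respect to $\Gau(0,1)$, bounded by $2$. Draw $\zeta$ from it, and set
\[
(T,Q)=\begin{cases}(0,\ D^2-v)&\text{with probability }1-\varpi,\\(L\zeta,\ D^2-v+L^2)&\text{with probability }\varpi.\end{cases}
\]
By the choice of the $\psi_j$, the series $\E[e^{aT-a^2Q/2}\,|\,\eps,\eps']$ agrees with \eqref{eq:series} up to order $k$. Multiply by $e^{a\eps}$ and take expectations. Up to order $k$, we obtain
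\[
\E e^{a(\eps+T)-a^2Q/2}=\E\big[e^{a\eps'-va^2/2}(1+a\eps-a\eps'+va^2)\big]=1-va^2+va^2=1 .
\]
Next, $\E Q=\E D^2-v+\delta=\E\eps^2+\delta\le1+\delta$. Finally, $|T|\le K\Lambda^3|\zeta|$, $|Q|^{1/2}\le C\Lambda^3$ and $\E\Lambda^m\le C_mv^{m/2}$. This proves \eqref{eq:match}.

{\bf Step 2: a Taylor estimate.}
Interpret $\Gau(z,\Sigma)$ as the zero measure if $\Sigma$ is not positive semidefinite, and write $\norm\cdot_1$ for the variation norm of a signed measure. Let $\Sigma\ge\delta I$, $\norm u\le\eta$ and $t,Q\in\R$. Put $h=(|t|+|Q|^{1/2})\eta$, and let $\varphi$ be the density of $\Gau(z,\Sigma)$. We claim that
\begin{equation}\label{eq:taylor}
\Big\|\Gau(z+tu,\Sigma-Quu^\top)-\sum_{j=0}^kP_j(t,Q)(-\partial_u)^j\varphi\Big\|_1\le Ch^{k+1}.
\end{equation}
For a Gaussian density with covariance at least $\delta I/2$, the $j$th derivative along $u$ has $L^1$ norm at most $C_{j,\delta}\eta^j$, in any dimension. If $h^2>\delta/2$, every term in \eqref{eq:taylor} is thus at most $Ch^{k+1}$.

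Otherwise, let $\varphi_a$ be the density of $\Gau(z+atu,\Sigma-a^2Quu^\top)$, for $0\le a\le1$. These covariances are at least $\delta I/2$, and
\[
\partial_a\varphi_a=(-t\partial_u-aQ\partial_u^2)\varphi_a .
\]
So the sum in \eqref{eq:taylor} is the Taylor polynomial of $a\mapsto\varphi_a$ at $0$, evaluated at $1$. The derivative of order $k+1$ is a combination, with bounded coefficients, of terms $t^iQ^l\partial_u^{i+2l}\varphi_a$ with $k+1\le i+2l\le2k+2$. Each has $L^1$ norm at most $Ch^{k+1}$, which proves \eqref{eq:taylor}.

{\bf Step 3: replacement.}
Let $u_i$ be the columns of $G$, and construct $(T_i,Q_i)$ independently for each coordinate. Put
\[
z_i=\sum_{j\le i}(\eps_j+T_j)u_j,\qquad\Sigma_i=(1+3\delta)I-\sum_{j\le i}Q_ju_ju_j^\top .
\]
If $\Sigma_N\ge0$, output a draw from $\Gau\big(\sum_i(Y_i+T_i)u_i,\Sigma_N\big)$. Otherwise output $0$. After translation by $-Gg$, the law of the output dominates the measure $\E\,\Gau(z_N,\Sigma_N)$. It suffices to compare this measure with $\Gau(0,\Sigma_0)$.

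Condition on the first $i-1$ coordinates. If $\Sigma_{i-1}\ge\delta I$, apply \eqref{eq:taylor} with $t=\eps_i+T_i$ and $Q=Q_i$. By \eqref{eq:match}, the terms with $j\ge1$ have mean zero. Therefore
\[
\big\|\E\,\Gau(z_i,\Sigma_i)-\E\,\Gau(z_{i-1},\Sigma_{i-1})\big\|_1\le C(v^{3/2}\eta)^{k+1}+2\,\PP[\Sigma_{i-1}\not\ge\delta I].
\]
Since $\sum_ju_ju_j^\top\le I$, we have $\E\Sigma_i\ge2\delta I$. The matrix $\sum_j(Q_ju_ju_j^\top)^2$ has rank at most $N$ and norm at most $\eta^2\max_jQ_j^2$. By Markov's inequality, \eqref{eq:khin} and \eqref{eq:match},
\[
\PP[\Sigma_i\not\ge\delta I]\le\delta^{-k}\,\E\norm{\Sigma_i-\E\Sigma_i}^k\le CN\eta^k\,\E\max_j|Q_j|^k\le CN^2(v^3\eta)^k .
\]
Summing over $i$ finishes the proof.
\end{proof}

\begin{lem}\label{le:median}
Let $\norm\cdot_*$ be a known continuous seminorm, and let $p>0$.
\begin{itemize}
\item[(i)] Let $k\ge3$, and let $\wh f_1,\dots,\wh f_{2k-1}$ be independent, with
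\[
\PP[\norm{\wh f_i-f}_*>t]\le(w/t)^p+\eta\,\mathbf 1_{\{t<d\}}\qquad(t>0).
\]
Without knowing $f$, one can select $\wt f$ among them so that $\E\norm{\wt f-f}_*^{2p}\le C_{k,p}(w^{2p}+\eta^kd^{2p})$.
\item[(ii)] Let $\wh f_0,\wt f$ be any estimators and $t>0$. Put $\wh f=\wh f_0$ if $\norm{\wh f_0-\wt f}_*\le2t$, and $\wh f=\wt f$ otherwise. Then
\[
\E\norm{\wh f-f}_*^p\le\E\min(\norm{\wh f_0-f}_*,3t)^p+3^pt^{-p}\,\E\norm{\wt f-f}_*^{2p}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) For each estimate, consider the smallest ball around it that contains $k$ of the estimates. Select an estimate for which this radius is minimal. Suppose that $k$ estimates are within $t$ of $f$. Then the selected radius is at most $2t$, and the selected ball contains one of these $k$ estimates. So $\norm{\wt f-f}_*\le3t$. Consequently,
\[
\PP[\norm{\wt f-f}_*>3t]\le4^k\big((w/t)^p+\eta\,\mathbf 1_{\{t<d\}}\big)^k .
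\]
Integrate against $t^{2p-1}\,dt$, using the trivial bound for $t\le w$.

(ii) Suppose $\norm{\wt f-f}_*\le t$. If $\wh f_0$ is chosen, its error is at most $3t$. If it is rejected, its error exceeds $t$, and hence that of $\wt f$. Either way, $\norm{\wh f-f}_*\le\min(\norm{\wh f_0-f}_*,3t)$. If instead $\norm{\wt f-f}_*>t$, then $\norm{\wh f-f}_*\le3\norm{\wt f-f}_*\le3t^{-1}\norm{\wt f-f}_*^2$.
\end{proof}

\end{document}
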